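\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\trivlist\item[]\emph{Proof}:}{\hfill$\Box$\endtrivlist}

\begin{document}

\title{The Worst-Case Redundancy of Coding\\ with Sliding-Window Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how much an adaptive coder loses by choosing its code from the character frequencies in a sliding window of fixed length. We show that, as the alphabet size $\sigma$ grows, every such coder exceeds the zeroth-order empirical entropy by at least $(1-(2\pi^2+o(1))/\ln^2\sigma)\log_2 e$ bits per character in the worst case, \emph{however long the window is}. If fractional code lengths are allowed and the window holds at least $\sigma\ln^3\sigma$ characters, then this bound is attained, including its second-order term. For fixed $\sigma$ and in the limit of long windows, Laplace's estimator loses exactly $\log_2(e(1-1/\sigma))$ bits per character, and its Shannon code loses between $2-\log_2(1+2/\sigma)$ and $2$.
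\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we study coders that encode each character according to how often the different characters occur among the previous $\ell$. Such a sliding window is a standard way to bound a coder's memory and to let it follow changing statistics (see, e.g.,~\cite{Rya08}). One might expect a long enough window to be as good as the whole past. We show that in the worst case it is not, whatever is done with the frequencies, and we determine the loss for large alphabets.

Throughout, $s$ is a string of length $n$ over an alphabet of size $\sigma\ge2$, $p_a$ is the relative frequency of the character $a$ in $s$, and $H=H(s)=\sum_a p_a\log(1/p_a)$, where $\log$ means $\log_2$. Coders that count over the whole past are well understood. For fixed $\sigma$, adaptive arithmetic coding uses $nH+o(n)$ bits and adaptive Shannon coding~\cite{Gag07,KN09} uses at most $(H+1)n+o(n)$ bits. Gagie and Nekrich~\cite{GN09} showed that, for large alphabets, no deterministic adaptive prefix coder can lower the additive $1$. Restarting these coders every $\ell$ characters adds a cost per character that vanishes as $\ell$ grows. Rescaled and exponentially smoothed counts were analyzed in~\cite{HV92,Mat13,Mat15}, and with suitable parameters they also have vanishing redundancy. On a memoryless source, sliding-window frequencies give an expected redundancy of $O(\sigma/\ell)$ bits per character~\cite{Kri98}.

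A worst-case analysis of a sliding window was given by Gagie, Karpinski and Nekrich~\cite{GKN08}. For constants $\lambda>1$ and $\eps>0$, their sliding-window Shannon coder needs only $O(\sigma^{1/\lambda+\eps})$ bits of memory. The bound they state for the encoding is $\lambda nH+(\lambda\ln2+2+\eps)n+O(\sigma^{1/\lambda}\log^2\sigma)$ bits. Here one bit per character pays for a flag and one for rounding. The remaining term comes from Stirling's formula, and it does not shrink when the window is lengthened. Our question is whether such a term belongs to their proof, to their algorithm, or to the window itself.

The closest lower bounds we know of come from online learning. Following Zapechelnyuk~\cite{Zap08}, Schneider and Vodrahalli~\cite{SV24} studied learners with linear rewards and bounded recall. They proved that a learner applying a fixed symmetric function to its last $\ell$ observations has $\Omega(1)$ regret per round, and that a learner using their order can avoid this. Their argument can be adapted to coding, where it gives a small positive constant (see Section~\ref{sec:analysis}). To our knowledge, the optimal constant has not been studied.

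We show that the term belongs to the window. Let $R(\sigma,\ell)$ be the best worst-case redundancy per character of any rule that maps the window's frequencies to probabilities. For $\sigma\to\infty$ and $\ell\ge\sigma\ln^3\sigma$ we prove
\[
R(\sigma,\ell)=\left(1-\frac{2\pi^2+o(1)}{\ln^2\sigma}\right)\log e\,,
\]
which tends to $1.4426\ldots$ bits. The lower bound holds for every $\ell$. It applies to prefix codes, and also to coders that have a clock or share random bits with the decoder.

We also analyze the usual rules. For fixed $\sigma$ and $\ell\to\infty$, the redundancy of Laplace's estimator tends to $\log(e(1-1/\sigma))$, and that of its Shannon code is $2-O(1/\sigma)$. For the algorithm of~\cite{GKN08} and large $\sigma$, we replace $\lambda\ln2+2+\eps$ by $3+\eps$, and no constant below $3$ works for all $\lambda>1$. In particular, the bound stated in~\cite{GKN08} fails when $\lambda$ is close to $1$. The cause is that $\ln2$ appears where Stirling's formula gives $\log e$. Our constant improves on the corrected one, $\lambda\log e+2$, for every $\lambda$.

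Any one of the usual rules is defeated by long runs, each of a character that has just left the window. Equal runs do not defeat every rule, however, because the unfinished run has a conspicuous count. We therefore draw the run lengths at random from a distribution close to Zipf's law, so that an unfinished long run looks like a finished short one. The alphabet has room for about $\ln\sigma$ scales of run length, and this limit produces the second-order term.

Section~\ref{sec:prelim} contains definitions and lemmas. Section~\ref{sec:adaptive} describes the coders, including a new one that meets the lower bound. The theorems are proved in Section~\ref{sec:analysis}.

\section{Preliminaries}\label{sec:prelim}

The alphabet is $\{1,\ldots,\sigma\}$, the window is $w_i=s[(i-\ell)..(i-1)]$, and $f(a,w)$ is the number of copies of $a$ in $w$. A \emph{frequency rule} $q$ assigns to each window $w$ numbers $q(a\mid w)\ge0$ with $\sum_a q(a\mid w)\le1$, depending only on the vector $(f(1,w),\ldots,f(\sigma,w))$. By Kraft's inequality, a prefix coder whose codeword lengths depend only on this vector is a frequency rule, with $q=2^{-\mathrm{length}}$.

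We read $s$ cyclically, so windows wrap around as often as needed. The \emph{cost} of $s$ and the \emph{redundancy} of $q$ are
\[
\cost_q(s)=\sum_{i=1}^n\log\frac1{q(s[i]\mid w_i)}\,,\qquad
\rho(q)=\sup_s\left(\frac{\cost_q(s)}n-H(s)\right),
\]
and $R(\sigma,\ell)=\inf_q\rho(q)$. The cyclic convention affects only the first $\ell$ characters. Hence an ordinary coder, which can spend $O(\log\sigma)$ bits on each of those, has total code length at most $(H+\rho(q))n+O(\ell\log\sigma)$. Repeating $s$ changes neither $H(s)$ nor the cost per character, so $\rho(q)$ is the least constant for which such a bound holds. For the same reason we may assume $n>\ell$ when proving upper bounds.

Let $y_i=(f(s[i],w_i)+1)/(\ell+1)$. The first lemma sharpens the block argument of~\cite{GKN08}.

\begin{lemma}\label{lem:window}
If $\phi$ is nonincreasing and integrable on $(0,1]$, then for every character $a$,
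\[
\frac1n\sum_{i:\,s[i]=a}\phi(y_i)\le\int_0^{p_a}\phi(y)\,dy\,.
\]
\end{lemma}
\begin{proof}
Any $\ell+1$ consecutive positions contain at most $k$ occurrences of $a$ with $y_i\le k/(\ell+1)$, because a $(k+1)$st occurrence has the previous $k$ in its window. Averaging over the $n$ cyclic intervals shows that $s$ has at most $kn/(\ell+1)$ such occurrences. Thus the $j$th smallest value of $y_i$ at an occurrence of $a$ is at least $j/n$. Finally, $\phi(j/n)/n\le\int_{(j-1)/n}^{j/n}\phi$.
\end{proof}

\begin{lemma}\label{lem:ceil}
For $0<p\le1$ we have $\int_0^p\lceil\log(1/y)\rceil\,dy\le p(\log(1/p)+2)$, with equality when $p$ is a power of $2$.
\end{lemma}
\begin{proof}
At $p=2^{-j}$ the integral is $\sum_{h\ge1}(j+h)2^{-j-h}=(j+2)2^{-j}$. Between consecutive powers of $2$, the left side is linear and the right side is concave.
\end{proof}

The remaining lemmas concern the run lengths in the lower bound. Let $Y$ be a random variable whose density $\nu$ is positive on a bounded interval $(0,b)$ and zero elsewhere. Put $S(y)=\Pr[Y>y]$ and $\mu=\E Y=\int_0^bS$. We call $Y$ \emph{admissible} if $S\ln(\nu/S)$ is integrable on $(0,b)$, and then define
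\[
J(Y)=1+\frac1\mu\int_0^bS(y)\ln\frac{y\,\nu(y)}{S(y)}\,dy\,.
\]
Multiplying $Y$ by a positive constant does not change $J(Y)$. To obtain integers, let $X$ be Poisson with mean $Y$, conditionally on $Y$. Put $P(f)=\Pr[X=f]$ and $Q(f)=\Pr[X>f]$. These are positive for all $f\ge0$, and $\sum_fQ(f)=\E X=\mu$.

\begin{lemma}\label{lem:poisson}
If $Y$ is admissible, then
$\sum_{f\ge0}Q(f)\ln\frac{P(f)}{Q(f)}+\E[X\ln X]\ge\mu J(Y)$.
\end{lemma}
\begin{proof}
Let $\kappa_f(y)=e^{-y}y^f/f!$. A Poisson variable with mean $y$ exceeds $f$ with probability $\int_0^y\kappa_f$, so $P(f)=\int\kappa_f\nu$ and $Q(f)=\int\kappa_fS$. By Jensen's inequality for the density $\kappa_fS/Q(f)$,
\[
\int\kappa_fS\ln\frac\nu S\ \le\ Q(f)\ln\frac{P(f)}{Q(f)}\ \le\ P(f)\,.
\]
Since $\sum_f\kappa_f=1$, the series converges absolutely and is at least $\int S\ln(\nu/S)$. By Jensen's inequality again, $\E[X\ln X]\ge\E[Y\ln Y]=\int S(y)(1+\ln y)\,dy$. We add the two bounds.
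\end{proof}

The next lemma is a standard Chernoff bound.

\begin{lemma}\label{lem:tail}
Suppose $Y\le B$, where $B\ge1$, and let $X_1,\ldots,X_j$ be independent copies of $X$. If $j\mu\le N$ and $0<\delta\le1$, then
\[
\Pr\bigl[\,|X_1+\cdots+X_j-j\mu|\ge\delta N\,\bigr]\le2e^{-\delta^2N/(20B)}\,.
\]
\end{lemma}
\begin{proof}
Let $\theta=\pm\delta/(10B)$ and $z=e^\theta-1$. Then $z\le\theta+\theta^2$, $|z|\le2|\theta|$ and $|zY|\le1$. Therefore
$\E e^{\theta X}=\E e^{zY}\le1+z\mu+z^2B\mu\le\exp(\theta\mu+5B\theta^2\mu)$.
Markov's inequality bounds each tail by $\exp(-|\theta|\delta N+5B\theta^2N)$.
\end{proof}

We need $J(Y)$ to be close to $1$ while $Y/\E Y$ is not too large. We use, on a logarithmic scale, the squared sine that is known to minimize Fisher information on an interval.

\begin{lemma}\label{lem:zipf}
For every large $\Lambda$ there is an admissible $Y$ with $Y\le e^\Lambda\,\E Y$ and $J(Y)\ge1-(2\pi^2+o(1))/\Lambda^2$, as $\Lambda\to\infty$.
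\end{lemma}
\begin{proof}
Let $\omega=\pi/\Lambda$ and $A=1/(2\sin^24\omega)$, so that $A\omega^2\to1/32$. Writing $t=4+\ln y$, define
\[
S(y)=1-\frac y2\quad(0\le y\le1)\,,\qquad
S(y)=\frac{A\sin^2\omega t}{y}\quad(4\le t\le\Lambda)\,.
\]
The two pieces agree at $y=1$, and $S$ vanishes at $t=\Lambda$. On the second piece, $S\,dy=A\sin^2\omega t\,dt$ and $-yS'/S=1-u$, where $u=2\omega\cot\omega t\le2/t\le1/2$. Hence $S$ is decreasing and is the tail of an admissible $Y$. Its mean is
\[
\mu=\frac34+A\int_4^\Lambda\sin^2\omega t\,dt=(1+o(1))\frac{A\Lambda}2\ge1\,,
\]
so $Y\le e^\Lambda\mu$.

For $u\le1/2$ we have $\ln(1-u)\ge-u-u^2/2-u^2\max(u,0)$. Moreover, $u\sin^2\omega t$ is the derivative of $\sin^2\omega t$, and $u^2\sin^2\omega t=4\omega^2\cos^2\omega t$. Thus
\begin{align*}
\int_4^\Lambda\sin^2\omega t\,\ln(1-u)\,dt
&\ge\sin^24\omega-2\omega^2\int_0^\Lambda\cos^2\omega t\,dt-4\omega^2\int_4^\Lambda\frac2t\,dt\\
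&\ge-\omega^2(\Lambda+8\ln\Lambda)\,.
\end{align*}
The piece $0\le y\le1$ contributes an absolute constant to the integral defining $J$. Therefore
$J(Y)\ge1-(A\omega^2(\Lambda+8\ln\Lambda)+O(1))/\mu=1-(2+o(1))\omega^2$.
\end{proof}

\section{Adaptive coding}\label{sec:adaptive}

We consider four frequency rules. \emph{Laplace's rule} is $q_{\rm L}(a\mid w)=(f(a,w)+1)/(\ell+\sigma)$. The \emph{Shannon rule} $q_{\rm S}$ gives $a$ a codeword of length $\lceil\log(1/q_{\rm L}(a\mid w))\rceil$.

The \emph{low-memory rule} of~\cite{GKN08} has constants $\lambda>1$ and $c>0$. It sets $K=\sigma^{1/\lambda}$ and $\ell=\lceil cK\log\sigma\rceil$. A character with $f\ge\ell/K$ copies in the window costs $1+\lceil\log(\ell/f)\rceil$ bits, and any other character costs $1+\lceil\log\sigma\rceil$ bits. The codewords themselves depend on the history, but their lengths do not.

The fourth rule is new. A character with a small count may be early in a run, so we move a little probability from the large counts to the small ones. Assume $\sigma$ is large, and let
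\[
L=\ln\sigma\,,\qquad\delta=\frac1{\sigma L}\,,\qquad\omega=\frac\pi{L+2L^{3/4}}\,,\qquad
u(t)=-2\omega\tan\bigl(\omega(t+L/2)\bigr)\,.
\]
For $0\le y\le1$ put $v(y)=u(\ln\max(y,\delta))$ and $g(y)=y(1+v(y))$. The \emph{tilted rule} is
\[
q_{\rm T}(a\mid w)=\frac1{Z(w)}\,g\!\left(\frac{f(a,w)+1}{\ell+1}\right),
\]
where $Z(w)$ makes the probabilities sum to $1$.

For $\ln\delta\le t\le0$, the distance $d$ from $t$ to the nearest pole of $u$ is at least $L^{3/4}-\ln L$. Hence $|u|=2\omega\cot\omega d\le2/d=O(L^{-3/4})$. Differentiating gives
\begin{equation}\label{eq:riccati}
u'=-2\omega^2-u^2/2\,,\qquad u''=-uu'\,.
\end{equation}
On $(\delta,1]$ we therefore have $g'=1+u+u'\in(0,2)$ and $g''=u'(1-u)/y<0$. On $[0,\delta]$ the function $g$ is linear, and its slope drops at $\delta$ because $u'<0$.

The saving over plain frequencies will be measured by
\[
F(p)=p\,v(p)-\int_0^p\ln(1+v(y))\,dy\,.
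\]
For $p<\delta$ we have $F'=v-\ln(1+v)=O(L^{-3/2})$. For $p>\delta$, by~\eqref{eq:riccati},
\[
F'=u'+u-\ln(1+u)=-2\omega^2+O(|u|^3)=-2\pi^2/L^2+O(L^{-9/4})\,.
\]
Integrating from $F(0)=0$ gives $F(p)\le(-2\pi^2/L^2+O(L^{-9/4}))p+O(\delta L^{-3/2})$. Since $\sigma\delta L^{-3/2}=L^{-5/2}$, we have proved the following.

\begin{lemma}\label{lem:tilt}
For large $\sigma$, the function $g$ is increasing and concave on $[0,1]$, with slope at most $2$. Uniformly over all distributions $(p_a)$ on the alphabet, $\sum_aF(p_a)\le-2\pi^2/L^2+O(L^{-9/4})$.
\end{lemma}

\section{Analysis}\label{sec:analysis}

We first determine the best redundancy for large alphabets, and then turn to the three other rules.

\begin{theorem}\label{thm:main}
As $\sigma\to\infty$, uniformly in $\ell\ge1$,
\[
R(\sigma,\ell)\ge\left(1-\frac{2\pi^2+o(1)}{\ln^2\sigma}\right)\log e\,.
\]
For $\ell\ge\sigma\ln^3\sigma$, the redundancy of the tilted rule has an upper bound of the same form, so equality holds.
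\end{theorem}

\begin{proof}
In this proof, costs, entropies and redundancies are in nats, and $L=\ln\sigma$.

\emph{Upper bound.} The average of $f(a,w_i)$ over all $i$ is $\ell p_a$. By $\ln Z\le Z-1$ and Lemma~\ref{lem:tilt},
\[
\frac1n\sum_i\ln Z(w_i)\le\sum_ag\!\left(\frac{\ell p_a+1}{\ell+1}\right)-1\le\sum_ap_av(p_a)+\frac{2\sigma}\ell\,.
\]
By Lemma~\ref{lem:window} with $\phi=-\ln g$,
\[
\frac1n\sum_i\ln\frac1{g(y_i)}\le\sum_a\left(p_a\ln\frac1{p_a}+p_a-\int_0^{p_a}\ln(1+v)\right).
\]
Adding these, we get
\[
\frac{\cost_{q_{\rm T}}(s)}n-H(s)\le1+\sum_aF(p_a)+\frac{2\sigma}\ell\le1-\frac{2\pi^2}{L^2}+O(L^{-9/4})\,.
\]

\emph{Short windows.} Now fix any frequency rule $q$. If $\ell\le\sigma/5$, let $s$ be a uniformly random sequence of $\ell+1$ distinct characters. Given $w_i$, the character $s[i]$ is uniform over the $\sigma-\ell$ characters outside $w_i$. Its expected cost is thus at least $\ln(\sigma-\ell)$, while $H(s)=\ln(\ell+1)$. The difference exceeds $1$ for $\sigma\ge11$.

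\emph{The random string.} Suppose $\ell>\sigma/5$, and put
\[
\eps=L^{-3}\,,\qquad N=\frac\ell{1-\eps}\,,\qquad B=\eps^3N\,,\qquad\Lambda=\ln(\eps^3\sigma)=L-9\ln L\,.
\]
Take $Y$ from Lemma~\ref{lem:zipf} and scale it to have mean $\mu=N/\sigma$. Then $Y\le B$, and $B\ge1$ for large $\sigma$. Let $X_1,\ldots,X_\sigma$ be independent copies of $X$, and let $a_1,\ldots,a_\sigma$ be an independent, uniformly random ordering of the alphabet. Our string is
\[
s=a_1^{X_1}a_2^{X_2}\cdots a_\sigma^{X_\sigma}\,,
\]
in which some runs may be empty. Its length $T$ has mean $N$. If $T=0$, we take $\cost_q(s)=TH(s)=0$.

Let $k=\lceil(1-2\eps)\sigma\rceil$ and consider the events
\[
G_1:\ X_1+\cdots+X_{\sigma-1}\ge\ell\,,\qquad
G_2:\ X_{\sigma-k+1}+\cdots+X_\sigma\le\ell\,.
\]
For either to fail, its sum must deviate from its mean by at least $(\eps-1/\sigma)N\ge\eps N/2$. By Lemma~\ref{lem:tail}, each fails with probability at most $2e^{-L^3/80}\le\sigma^{-2}$.

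\emph{The cost of a run.} By cyclic symmetry all $\sigma$ runs have the same expected cost, so we study the cost $\Gamma$ of the last one. For $f\ge0$, let $W_f$ consist of the last $\ell$ characters of
\[
1^\ell a_1^{X_1}\cdots a_{\sigma-1}^{X_{\sigma-1}}a_\sigma^f\,.
\]
Let $r_f=q(a_\sigma\mid W_f)$ if $G_1$ holds, and $r_f=1$ otherwise. The sequence $(r_f)$ is independent of $X_\sigma$. If $G_1$ holds and $f<X_\sigma$, then $W_f$ is the window of the $(f+1)$st character of the last run. Costs are nonnegative, so in all cases $\Gamma\ge\sum_{f<X_\sigma}\ln(1/r_f)$. Hence
\begin{equation}\label{eq:run}
\E\Gamma\ge\sum_{f\ge0}Q(f)\,\E\ln(1/r_f)\,.
\end{equation}

Consider the window $W=W_{X_\sigma}$ just after the run has ended. Permuting the last $k$ pairs $(a_j,X_j)$ preserves the joint distribution of all the pairs, and it preserves $G_2$. On $G_2$ those $k$ runs lie inside $W$, so it also preserves the frequencies in $W$. Therefore $\E[\mathbf 1_{G_2}\,q(a_j\mid W)]$ is the same for each of the last $k$ indices $j$. These $k$ numbers sum to at most $1$, because the $a_j$ are distinct. It follows that
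\begin{equation}\label{eq:exchange}
\sum_{f\ge0}P(f)\,\E r_f=\E r_{X_\sigma}\le\frac1k+\frac2{\sigma^2}=\frac{1+O(\eps)}\sigma\,.
\end{equation}
In~\eqref{eq:run} we apply the inequality $\ln(1/r)\ge\ln x+1-xr$ with $x=NP(f)/Q(f)$. Using~\eqref{eq:exchange} and $\sum_fQ(f)=\mu=N/\sigma$, we obtain
\begin{equation}\label{eq:cost}
\E\,\cost_q(s)=\sigma\,\E\Gamma\ge\sigma\sum_fQ(f)\ln\frac{P(f)}{Q(f)}+N\ln N-O(\eps N)\,.
\end{equation}

\emph{The entropy.} We have $TH(s)=T\ln T-\sum_jX_j\ln X_j$. Also, $\mathrm{Var}\,T=\sigma(\mu+\mathrm{Var}\,Y)\le N(1+B)$. Thus $\E[T\ln(T/N)]\le\E[T(T/N-1)]\le1+B$, and
\begin{equation}\label{eq:entropy}
\E[TH(s)]\le N\ln N-\sigma\,\E[X\ln X]+O(\eps N)\,.
\end{equation}
Subtracting~\eqref{eq:entropy} from~\eqref{eq:cost} and applying Lemma~\ref{lem:poisson} gives
\[
N\rho(q)\ge\E[\cost_q(s)-TH(s)]\ge N\bigl(J(Y)-O(\eps)\bigr)\,.
\]
Since $\Lambda=(1+o(1))L$ and $\eps=o(L^{-2})$, Lemma~\ref{lem:zipf} completes the proof.
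\end{proof}

The random strings in this proof do not depend on $q$. Reweight their distribution by length, rotate the string uniformly at random, and repeat it forever. The resulting source is stationary. At every position, a rule $q$ has expected cost $\E\,\cost_q(s)/\E|s|$, and the expected empirical entropy of long prefixes tends to $\E[|s|H(s)]/\E|s|$. The lower bound therefore also holds, as $n\to\infty$, for coders that use a different frequency rule at each position. The rules may be chosen at random, independently of the input.

For small alphabets, the argument of Schneider and Vodrahalli~\cite{SV24} shows that $R(\sigma,\ell)>0.018$ for all $\sigma\ge2$ and $\ell\ge1$. Suppose a rule, normalized to sum to $1$, has redundancy at most $2d^2$ nats, where $d=0.08$. A string of length $\ell$ has the same frequencies in every window, so Pinsker's inequality gives $q(a\mid w)\le f(a,w)/\ell+d$ for all $a$ and $w$. Then $1^\ell2^\ell$ costs at least $-\int_0^1\ln(y+d)\,dy>0.714>\ln2+2d^2$ nats per character, a contradiction.

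For specific rules, equal runs are enough. For $2\le k\le\sigma$ let
\[
z_k=1^m2^m\cdots k^m\,,\qquad m=\lceil\ell/(k-1)\rceil\,.
\]
Then $H(z_k)=\log k$, and the $t$th character of a run has exactly $t-1$ copies in its window. For Laplace's rule, $z_\sigma$ turns out to be asymptotically the worst string over every alphabet.

\begin{theorem}\label{thm:laplace}
For every fixed $\sigma\ge2$, $\ \lim_{\ell\to\infty}\rho(q_{\rm L})=\log(e(1-1/\sigma))$.
\end{theorem}

\begin{proof}
On $z_\sigma$ the cost per character is $\log(\ell+\sigma)-(\log m!)/m$, which tends to $\log(e(\sigma-1))$. This proves the lower bound. For the upper bound we show that, for every character $a$ and every $0<x\le1$,
\begin{equation}\label{eq:sharp}
\frac1n\sum_{i:\,s[i]=a}\ln\frac1{y_i}\le p_a\ln\frac1x+(1-p_a)x+\frac1{\ell+1}\,.
\end{equation}
Call the characters other than $a$ \emph{foreign}. The \emph{$k$-count} of an occurrence of $a$ is the number of copies of $a$ in the $k$ positions ending with that occurrence.

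Consider a two-way infinite string with finitely many foreign characters. Let $\Phi$ be the sum of $\ln(k/h)$ over all occurrences of $a$, where $h$ is the $k$-count. We claim that $\Phi$ is at most the number of foreign characters. Start with none, so that $\Phi=0$, and insert them from left to right. Suppose the $k-1$ characters before an insertion point include $f$ copies of $a$. Only copies of $a$ follow that point, so their $k$-counts are all at least $f+1$ before the insertion. For $1\le j<k$, the insertion lowers the $k$-count of the $j$th of them by $1$ exactly when the character $k-j$ places before the point is $a$. No other count changes. So $f$ counts drop, and $\Phi$ grows by at most $f\ln(1+1/f)\le1$, or by $0$ if $f=0$. This proves the claim.

Now let $M=\ell+1$ and $k=\lceil xM\rceil$, and take the string $\cdots aa\,s^r\,aa\cdots$. Keep its $j$th foreign character if $\lfloor jk/M\rfloor>\lfloor(j-1)k/M\rfloor$, and delete it otherwise. At most $rn(1-p_a)k/M$ foreign characters remain.

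Consider an occurrence of $a$ whose $M$-count was $h$. If $h<k$, then at least $\lfloor(M-h)k/M\rfloor\ge k-h$ of the foreign characters in those $M$ positions remain. At least $k$ of the positions therefore remain, and the new $k$-count is at most $h$. If $h\ge k$, the same conclusion is trivial. In every copy of $s$ but the first, $h=My_i$. Applying the claim and letting $r\to\infty$ gives
\[
\frac1n\sum_{i:\,s[i]=a}\ln\frac k{My_i}\le(1-p_a)\frac kM\,,
\]
which implies~\eqref{eq:sharp}.

For each character that occurs, choose $x=\min(1,p_a/(1-p_a))$, with $x=1$ if $p_a=1$. Summing~\eqref{eq:sharp} shows that the redundancy on $s$, in nats, is at most
\[
\sum_a\psi(p_a)+\ln\frac{\ell+\sigma}{\ell+1}+\frac\sigma{\ell+1}\,,\qquad
\psi(p)=\begin{cases}p+p\ln(1-p)&\text{if }p\le1/2,\\ 1-p+p\ln p&\text{if }p\ge1/2.\end{cases}
\]
The function $\psi$ is concave on $[0,1/2]$. If every $p_a\le1/2$, the sum is thus at most $\sigma\psi(1/\sigma)=1+\ln(1-1/\sigma)$. Otherwise some $p_a=1-b$ with $b<1/2$, and the sum is at most $\psi(1-b)+(\sigma-1)\psi(b')$, where $b'=b/(\sigma-1)$. The derivative of this expression with respect to $b$ is
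\[
\ln\frac{1-b'}{1-b}+1-\frac{b'}{1-b'}\ge0\,.
\]
So it is largest at $b=1/2$, which the first case covers.
\end{proof}

Rounding the code lengths up could add a whole bit to this redundancy. In fact the total is smaller, because a count that climbs from zero cannot stay at the values where rounding is worst.

\begin{theorem}\label{thm:shannon}
For all $\sigma$ and $\ell$, $\ \rho(q_{\rm S})\le2+\log\frac{\ell+\sigma}{\ell+1}$. For every fixed $\sigma\ge2$, $\ \liminf_{\ell\to\infty}\rho(q_{\rm S})\ge2-\log(1+2/\sigma)$.
\end{theorem}

\begin{proof}
Let $\beta=(\ell+\sigma)/(\ell+1)$, so that $s[i]$ costs $\lceil\log(\beta/y_i)\rceil$ bits. By Lemmas~\ref{lem:window} and~\ref{lem:ceil}, the cost per character is at most
\[
\sum_a\beta\int_0^{p_a/\beta}\lceil\log(1/y)\rceil\,dy\le H(s)+\log\beta+2\,.
\]
For fixed $j$ with $2^j+1\le\sigma$, the cost per character on $z_{2^j+1}$ is at least
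\begin{equation}\label{eq:riemann}
\frac1m\sum_{t=1}^m\left\lceil\log\frac\ell t\right\rceil
\ \longrightarrow\ 2^j\int_0^{2^{-j}}\lceil\log(1/y)\rceil\,dy=j+2\qquad(\ell\to\infty)\,.
\end{equation}
The entropy of this string is $j+\log(1+2^{-j})$, and the largest allowed $j$ has $2^j\ge\sigma/2$.
\end{proof}

\begin{theorem}\label{thm:lowmem}
Fix $\lambda>1$, $c>0$ and $\eps>0$. For all sufficiently large $\sigma$, the low-memory rule encodes every string in at most
\[
\lambda nH(s)+(3+\eps)n+O(\sigma^{1/\lambda}\log^2\sigma)
\]
bits. No constant smaller than $3$ makes this true for all $\lambda>1$.
\end{theorem}

\begin{proof}
Let $\beta=1+K/\ell$, which tends to $1$ as $\sigma$ grows, and assume $K\ge4$. Define the nonincreasing function
\[
\phi(z)=\begin{cases}\lceil\log\sigma\rceil&\text{if }z<1/K,\\ \lceil\log(1/z)\rceil&\text{if }z\ge1/K.\end{cases}
\]
Let $f=f(s[i],w_i)$. If $f\ge\ell/K$, then $f/\ell\ge\max(y_i/\beta,1/K)$. If $f<\ell/K$, then $y_i/\beta<1/K$. In both cases $s[i]$ costs at most $1+\phi(y_i/\beta)$ bits.

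For $p\le1/K$ we have $\int_0^p\phi\le p(\lambda\log(1/p)+1)$. For $p>1/K$ we use Lemma~\ref{lem:ceil}, together with $\lceil\log\sigma\rceil\le\lambda\log K+1$ and $\int_0^{1/K}\lceil\log(1/z)\rceil\,dz\ge(\log K+\log e)/K$. This gives
\[
\int_0^p\phi\le p\left(\log\frac1p+2\right)+(\lambda-1)\frac{\log K}K\,.
\]
By concavity, $p\log(1/p)\ge(\log K)/K$ on $[1/K,1/2]$. Hence $\int_0^p\phi\le p(\lambda\log(1/p)+2)$ for all $p\le1/2$. At most one character has $p_a/\beta>1/2$. By Lemma~\ref{lem:window}, the cost per character is therefore at most
\[
1+\sum_a\beta\int_0^{p_a/\beta}\phi\ \le\ \lambda H(s)+3+\lambda\log\beta+\beta(\lambda-1)\frac{\log K}K\,.
\]
The last two terms tend to $0$. The first $\ell$ characters add $O(\ell\log\sigma)$ bits.

For the lower bound, note that $\ell\le\sigma$ when $\sigma$ is large. The $t$th character of a run of $z_{2^j+1}$ then costs at least $1+\lceil\log(\ell/t)\rceil$ bits. By~\eqref{eq:riemann}, long repetitions of this string cost at least $j+3-o(1)$ bits per character as $\sigma\to\infty$. Finally, $j+3-\lambda\log(2^j+1)$ is arbitrarily close to $3$ if we take $j$ large and then $\lambda$ close to $1$.
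\end{proof}

For example, repetitions of $z_{17}$ cost at least $7-o(1)$ bits per character. For $\lambda\le1.04$ we have $\lambda\log17+\lambda\ln2+2<6.98$, so the bound stated in~\cite{GKN08} needs the correction described in Section~\ref{sec:intro}.

\section{Summary}

We have shown that, over a large alphabet, coding from the frequencies in a window of fixed length loses almost $\log e$ bits per character in the worst case. For windows of at least $\sigma\ln^3\sigma$ characters we found the optimal loss to second order. De Bruijn~\cite{dB63} proved that the best constant in Carleman's inequality for $\sigma$ terms is $C_\sigma=e-2\pi^2e/\ln^2\sigma+O(1/\ln^3\sigma)$, so in this range Theorem~\ref{thm:main} can be written as $R(\sigma,\ell)=\log C_\sigma+o(1/\ln^2\sigma)$.

The tilted rule uses fractional code lengths. For prefix codes, with long windows and large alphabets, our results only place the best redundancy between $\log e$ and $2$, with the Shannon rule at the upper end. We leave open whether another deterministic prefix code computed from the same frequencies does better.

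\end{document}
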